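# Minimax Estimators for Queries over Many Sampled Instances

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distinct counts, frequency histograms, quantile sums and dominance norms are queries that span several instances of a data set. When each instance is sampled separately, with known seeds, the samples carry partial information on such queries. Cohen and Kaplan used this information to derive Pareto optimal estimators. How accurate an estimator can be, and how this depends on the number $r$ of instances, remained undetermined.

We answer this for every symmetric sum aggregate over binary data and every exchangeable Poisson sampling scheme, from independent to coordinated. An explicit spectral formula gives the optimal worst-case mean squared error, among all estimators, to within a factor $O(r\log r)$, and an explicit per-key estimator attains the upper bound. The result extends, with a further squared logarithm, to sums of order statistics of real values under weighted sampling.

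We then consider nonnegative unbiased estimators over independent samples of rate $p$. For the maximum and Boolean OR with $p<1/2$, the optimal variance is $(4p(1-p))^{-r}$ to within a factor of 4. This is exponentially smaller than the variance of the Horvitz–Thompson and Cohen–Kaplan estimators. For every quantile we determine the exact exponential growth rate of the optimal variance.

## 1. INTRODUCTION

Many data sets consist of $r$ *instances*, such as daily logs, each of which assigns values to a common set of keys. Each instance is sampled on its own. Later we are asked a query that spans all of them: how many keys were active at least once, how many were active on most days, or what their peak values add up to. These queries are *sum aggregates*: they sum, over keys, a function of the key's $r$ values.

Suppose the samples are independent and have rate $p$. The Horvitz–Thompson (HT) estimator [10] waits for all $r$ values of a key to be revealed, so its variance is about $p^{-r}$. Cohen and Kaplan [4] showed how to use the remaining outcomes as well. They also showed that it matters whether the *seeds*, the hash values that decide inclusion, are known to the estimator. They derived two Pareto optimal estimators for the maximum and OR: the L estimator for any $r$, and the U estimator for $r=2$. Subsequent work developed a general theory for coordinated samples [5, 3] and treated distances between two independently sampled instances [2].

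Pareto optimality does not say how large the error is, or how small it could be. We will see that a Pareto optimal estimator can have worst-case variance exponentially larger than necessary. Our aim is to determine the best accuracy that the samples allow.

**Contribution:** Our main result, Theorem 3.2, concerns binary data with at most $n$ active keys and queries of the form $\sum_h f(k(h))$, where $k(h)$ is the number of instances containing key $h$. We expand $f$ in a fixed basis of orthogonal polynomials, with coefficients $f_1,\dots,f_r$. The sampling scheme enters only through the numbers

$$\lambda_d=\frac{\mathsf E[\gamma(s,d)]}{\gamma(r,d)},\qquad \gamma(s,d)=\binom{2s}{s+d}\Big/\binom{2s}{s},\tag{1}$$

where $s$ is the random number of entries of a key that are revealed. The optimal mean squared error lies between $\Phi/O(\log r)$ and $r\Phi$, where

$$\Phi(f)=n^2\sum_{d=1}^r f_d^2\,\frac{1-\lambda_d}{1-\lambda_d+n\lambda_d}.\tag{2}$$

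The lower bound holds for all estimators, including biased ones and ones that process all keys jointly. The upper bound is attained by a sum over the sampled keys. Theorem 4.1 extends the result to real values and weighted sampling, which covers max-dominance, min-dominance, quantile sums and the range.

For distinct counts we evaluate (2) in closed form. This gives the dependence of the optimal error on $n$, $r$ and $p$ together. For the closely related lossy population recovery problem, the sharp exponent was known when the dimension $r$ is very large [13].

We then impose the requirements of [4], unbiasedness and nonnegativity. A simple case explains our construction. When $p=1/2$, an active key appears in an odd number of samples with probability exactly $1/2$. Twice the indicator of this event estimates OR with variance 1 for every $r$, whereas the L estimator has worst-case variance at least $2^r/r^2-1$. When $p<1/2$, known seeds let us reweight the outcome as if the rate had been $1/2$. Theorem 5.1 shows that this is optimal to within a factor of 4. Theorem 5.2 gives the optimal exponent for the $\ell$th largest value, for all $\ell$. For fixed $\ell$, the variance can be kept bounded as $r$ grows exactly when $p\ge\ell/(\ell+1)$.

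**Overview:** Section 2 defines the model and diagonalizes it. Section 3 proves the main theorem, and Section 4 extends it to weighted sampling. Section 5 treats nonnegative estimators. Section 6 applies the main theorem to distinct counts and medians.

## 2. SAMPLING MANY INSTANCES

Each key has a data vector $\mathbf v=(v_1,\dots,v_r)$ and a seed vector $\mathbf u\in[0,1]^r$, which is known to the estimator. Seed vectors of different keys are independent and identically distributed. The entries of a seed vector are uniform on $[0,1]$ and exchangeable. Sampling is *independent* when they are independent, and *coordinated* when they are equal.

Until Section 4 the data is binary, and entry $i$ is sampled when $v_i=1$ and $u_i\le p$. We call $T=\{i: u_i\le p\}$ the set of *exposed* entries. As observed in [4], the sample and the seeds reveal exactly the values of the exposed entries. The *outcome* is therefore $(T,\mathbf v_T)$. Given $T$, the seeds serve only as a source of randomness. We write

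$$k=\sum_{i=1}^r v_i,\qquad s=|T|,\qquad a=\sum_{i\in T}v_i,\qquad q=1-p,\qquad H_s=\sum_{j=1}^s\frac1j,\qquad H=H_r .$$

Falling and rising factorials are denoted $x^{\underline j}$ and $x^{\overline j}$.

### 2.1 Queries and estimators

A query is $F=\sum_h f(k(h))$, where $f$ is a real function on $\{0,\dots,r\}$ with $f(0)=0$. A key is *active* if $k\ge1$. The universe contains at least $n$ keys. The *minimax error* is

$$R^*=\inf_{\hat F}\ \sup\ \mathsf E\,(\hat F-F)^2 .$$

The supremum is over data sets with at most $n$ active keys. The infimum is over all functions, possibly randomized, of the outcomes of all keys.

A *per-key estimator* is a function $g(s,a)$ with $g(s,0)=0$. Its sum over all keys can be computed from the sampled keys alone.

### 2.2 The spectrum of a sampling scheme

For functions on $\{0,\dots,s\}$ that vanish at 0, define

$$\langle\varphi,\psi\rangle_s=\sum_{a=1}^s\frac{\varphi(a)\psi(a)}{a}.$$

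We omit the subscript when $s=r$. Let $Q_1,\dots,Q_r$ be the orthonormal basis obtained from $k,k^2,\dots,k^r$ by the Gram–Schmidt process, and let $f_d=\langle f,Q_d\rangle$.

The reason for this inner product is that its weights are preserved when entries are hidden. Give a vector $\mathbf x\in\{0,1\}^s$ with $a\ge1$ ones the weight

$$\nu_s(\mathbf x)=\frac{(a-1)!\,(s-a)!}{s!}.$$

The vectors with $a$ ones have total weight $1/a$. Appending a one multiplies the weight by $a/(s+1)$, and appending a zero multiplies it by $1-a/(s+1)$. Hence, on nonzero patterns, $\nu_s$ is the marginal of $\nu_r$ on any $s$ entries.

Let $(P_sg)(k)$ be the expectation of $g(a)$ when $s$ uniformly chosen entries of a vector with $k$ ones are exposed. By the marginal property, the adjoint $(P_s^*\varphi)(a)$, for $a\ge1$, is the $\nu_r$-average of $\varphi(k)$ over the vectors that extend a given pattern with $a$ ones. We set $(P_s^*\varphi)(0)=0$ and

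$$A=\sum_s\Pr[\,|T|=s\,]\,P_sP_s^* .$$

LEMMA 2.1. *We have $P_sP_s^*Q_d=\frac{\gamma(s,d)}{\gamma(r,d)}Q_d$, and hence $AQ_d=\lambda_dQ_d$. Moreover, $1\ge\lambda_1\ge\dots\ge\lambda_r=\Pr[\,|T|=r\,]$.*

PROOF. Extend a nonzero pattern of length $m$ with $a$ ones by one entry, according to $\nu$. With probability $a/(m+1)$ the quantity $a^{\overline j}$ is multiplied by $1+j/a$, and otherwise it is unchanged. In expectation it is multiplied by $(m+1+j)/(m+1)$. Iterating from $m=s$ to $m=r-1$ gives the first of the identities

$$P_s^*\,k^{\overline j}=\frac{(r+1)^{\overline j}}{(s+1)^{\overline j}}\,a^{\overline j},\qquad P_s\,a^{\underline j}=\frac{s^{\underline j}}{r^{\underline j}}\,k^{\underline j}\qquad(1\le j\le r).\tag{3}$$

The second follows by counting exposed $j$-tuples of ones.

So, for each $d$, the operator $P_sP_s^*$ preserves the polynomials of degree at most $d$ without constant term. Since $\gamma(s,d)=s^{\underline d}/(s+1)^{\overline d}$, it multiplies the coefficient of $k^d$ by $\gamma(s,d)/\gamma(r,d)$. Its matrix in the basis $(Q_d)$ is thus triangular with this diagonal. The matrix is also symmetric, so it is diagonal.

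The last claim holds because $\gamma(s,0)=1$, the factor in $\gamma(s,d+1)=\gamma(s,d)\frac{s-d}{s+d+1}$ increases with $s$, and $\gamma(s,d)=0$ for $d>s$. $\square$

For coordinated sampling, $\lambda_d=p$ for all $d$. For independent sampling, $\lambda_r=p^r$ and

$$1-\lambda_d\ \ge\ 1-\lambda_1=\mathsf E\,\frac{r-s}{r(s+1)}\ \ge\ \frac qr .\tag{4}$$

## 3. MINIMAX ESTIMATORS

For $\varphi=\sum_d\varphi_dQ_d$, consider the per-key estimator $g_\varphi(s,a)=(P_s^*\varphi)(a)$. Its expectation, as a function of $k$, is $A\varphi$. By the marginal property, every per-key estimator satisfies $\sum_k\mathsf E[g^2\mid k]/k=\mathsf E_s\|g(s,\cdot)\|_s^2$. For $g_\varphi$ this equals $\langle\varphi,A\varphi\rangle$. Therefore

$$\sum_{k=1}^r\frac{\mathrm{VAR}[g_\varphi\mid k]}{k}=\sum_d\varphi_d^2\,\lambda_d(1-\lambda_d).\tag{5}$$

### 3.1 Unbiased estimators

Define

$$\Psi(f)=\sum_{d:\,f_d\ne0}f_d^2\Big(\frac1{\lambda_d}-1\Big)\in[0,\infty].$$

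Each term is the HT variance for a value $f_d$ that is sampled with probability $\lambda_d$.

THEOREM 3.1. *Every unbiased per-key estimator $g$ of $f$ satisfies $\sum_k\mathrm{VAR}[g\mid k]/k\ge\Psi(f)$. When $\Psi(f)$ is finite, equality is attained. Hence the smallest possible value of $\max_k\mathrm{VAR}[g\mid k]$ is between $\Psi(f)/H$ and $r\Psi(f)$.*

PROOF. Unbiasedness gives $\langle f,\varphi\rangle=\mathsf E_s\langle g(s,\cdot),P_s^*\varphi\rangle_s$ for every $\varphi$. By the Cauchy–Schwarz inequality,

$$\langle f,\varphi\rangle^2\le\langle\varphi,A\varphi\rangle\sum_k\frac{\mathsf E[g^2\mid k]}{k}.$$

Taking $\varphi=Q_d$ shows that $f_d=0$ whenever $\lambda_d=0$. Now take $\varphi_d=f_d/\lambda_d$, with $0/0=0$. We get $\sum_k\mathsf E[g^2\mid k]/k\ge\sum_df_d^2/\lambda_d$, and subtracting $\|f\|^2$ gives the bound. For this $\varphi$, the estimator $g_\varphi$ is unbiased and attains the bound by (5). The last statement holds because the weights $1/k$ sum to $H$ and are at least $1/r$. $\square$

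### 3.2 Arbitrary estimators

When $n\lambda_d<1$, it is better to give up most of the component $f_dQ_d$ than to estimate it without bias. The following theorem shows that little else can be gained, by any method.

THEOREM 3.2. *For every $r$, $n$, $f$ and exchangeable sampling scheme,*

$$\frac{\Phi(f)}{340\,H}\ \le\ R^*\ \le\ r\,\Phi(f).$$

*The upper bound is achieved by summing $g_\varphi$ over the sampled keys, with $\varphi_d=nf_d/(1-\lambda_d+n\lambda_d)$.*

PROOF. **Upper bound.** The function $b=f-A\varphi$ has coefficients $b_d=f_d(1-\lambda_d)/(1-\lambda_d+n\lambda_d)$. Inactive keys contribute nothing, and different keys are independent. So the mean squared error is at most

$$n^2\max_kb(k)^2+n\max_k\mathrm{VAR}[g_\varphi\mid k]\ \le\ r\sum_d\big(n^2b_d^2+n\varphi_d^2\lambda_d(1-\lambda_d)\big)=r\,\Phi(f).$$

**Lower bound.** Let $\hat F$ have worst-case mean squared error $R$. Fix $n$ keys and make all others inactive. We first remove from $f$ a part that can be estimated key by key. We then bound the remainder using two random data sets that are hard to tell apart.

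*Step 1: an estimator for a single key.* Draw the $n$ data vectors independently from any distribution $\mu$ on $\{0,1\}^r$. They remain independent given the outcomes, so

$$R\ \ge\ n\,\mathsf E\,\mathrm{VAR}[f(k)\mid\text{outcome}]=n\min_{g_0}\mathsf E_\mu(f-g_0)^2,$$

where $g_0$ ranges over functions of a single outcome. The last expectation is linear in $\mu$ and convex in $g_0$, and we may restrict the values of $g_0$ to $[\min f,\max f]$. By the minimax theorem, some $g_0$ has $\mathsf E[(f-g_0)^2\mid\mathbf v]\le R/n$ for all $\mathbf v$. After averaging over permutations of the instances, $g_0$ depends only on $(s,a)$.

Let $g=g_0$ when $a\ge1$, and $g=0$ when $a=0$. On outcomes with $a=0$ we use $f^2\le2(f-g_0)^2+2g_0^2$. Each such outcome is at least as likely on data $\mathbf 0$ as on any other data. Hence

$$\mathsf E[(f-g)^2\mid k]\le2\,\mathsf E[(f-g_0)^2\mid k]+2\,\mathsf E[g_0^2\mid\mathbf 0]\le4R/n .\tag{6}$$

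Write $f=m+b$, where $m(k)=\mathsf E[g\mid k]$. The estimator $g$ is unbiased for $m$, so Theorem 3.1 and (6) give

$$\Phi(m)\le n\Psi(m)\le4HR .\tag{7}$$

For the remainder we have $\Phi(b)\le n^2Z$, where $Z=\sum_db_d^2/(1+n\lambda_d)$. We may assume $Z>0$.

*Step 2: two distributions.* Define $\psi$ by $\psi_d=\sqrt{H/Z}\;b_d/(1+n\lambda_d)$. Then

$$\|\psi\|^2+n\langle\psi,A\psi\rangle=H,\qquad\langle\psi,b\rangle=\sqrt{HZ}.\tag{8}$$

Let $\psi_+$ and $\psi_-$ be the positive and negative parts of the function $\psi$. For $\mathbf v\ne\mathbf 0$ with $k$ ones, set

$$\mu_\pm(\mathbf v)=\frac{\nu_r(\mathbf v)\,(1+\psi_\pm(k))}{4H},$$

and put the remaining probability on $\mathbf 0$. Since $\sum_k|\psi(k)|/k\le\sqrt H\,\|\psi\|\le H$, we have $\mu_\pm(\mathbf 0)\ge1/2$.

Let $O_\pm$ be the resulting distributions of the outcome of one key. We bound $\chi^2=\sum(O_+-O_-)^2/O_-$. For a nonzero pattern $\mathbf x$ with $a$ ones,

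$$O_-(T,\mathbf x)\ge\frac{\Pr[T]\,\nu_s(\mathbf x)}{4H},\qquad (O_+-O_-)(T,\mathbf x)=\frac{\Pr[T]\,\nu_s(\mathbf x)}{4H}\,(P_s^*\psi)(a).$$

These outcomes contribute at most $\langle\psi,A\psi\rangle/(4H)$.

For the zero pattern, $O_-(T,\mathbf 0)\ge\Pr[T]/2$. For each $T$ the differences sum to zero, so

$$|(O_+-O_-)(T,\mathbf 0)|=\frac{\Pr[T]}{4H}\,\Big|\sum_{a=1}^s\frac{(P_s^*\psi)(a)}a\Big|\le\frac{\Pr[T]}{4\sqrt H}\,\|P_s^*\psi\|_s .$$

These outcomes contribute at most $\langle\psi,A\psi\rangle/(8H)$.

By (8), $\chi^2\le3/(8n)$. For $n$ independent keys the divergence is $(1+\chi^2)^n-1\le e^{3/8}-1<0.7^2$.

*Step 3: comparing expectations.* Let $G$ be the sum of $g$ over the keys. Put $Y=F-G$ and $\hat Y=\hat F-G$. Then $\hat Y$ can be computed from the outcomes, and $\mathsf E_\pm(\hat Y-Y)^2\le R$. By (6), $Y$ has standard deviation at most $2\sqrt R$ under either distribution. So $\hat Y$ has standard deviation at most $3\sqrt R$, and the Cauchy–Schwarz inequality gives $|\mathsf E_+\hat Y-\mathsf E_-\hat Y|\le0.7\cdot3\sqrt R$. Therefore

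$$\frac{n\sqrt{HZ}}{4H}=\frac{n\langle\psi,b\rangle}{4H}=\mathsf E_+Y-\mathsf E_-Y\le2\sqrt R+2.1\sqrt R .$$

This shows $\sqrt{\Phi(b)}\le n\sqrt Z\le16.4\sqrt{HR}$. Since $\sqrt\Phi$ is a seminorm, (7) yields $\Phi(f)\le18.4^2HR\le340HR$. $\square$

The estimator can be tabulated with $O(r^3)$ arithmetic operations. Its per-key values may be negative. When $f\ge0$, replacing a negative total by 0 only reduces the error.

Up to the logarithm, the gap in Theorem 3.2 is unavoidable for a formula that is quadratic in $f$. In the limit $p\to0$, the error $R^*$ is within a factor of 4 of $n^2\max_kf(k)^2$. It is then of order $n^2$ both for indicators of a single $k$ and for functions with values $\pm1$. But the average of a quadratic form over the latter equals its sum over the $r$ indicators.

## 4. WEIGHTED SAMPLING OF REAL VALUES

Now let $\mathbf v\in[0,1]^r$. A positive entry is sampled when $u_i\le\pi(v_i)$, where $\pi$ is a nondecreasing inclusion probability. Constant $\pi$ corresponds to *weight-oblivious* sampling, and $\pi(t)=\min\{1,t/\tau\}$ is sampling with probability proportional to size (PPS).

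We consider the sum aggregate of $\sum_jc_jv_{(j)}$, where $v_{(1)}\ge\dots\ge v_{(r)}$ are the sorted entries and the $c_j$ are real. This includes the maximum, the minimum, every quantile and the range. Let $R^*$ be the minimax error over data sets with at most $n$ nonzero vectors.

Put $f(k)=c_1+\dots+c_k$, and let $\Phi_t$ be the value of (2) at rate $p=\pi(t)$. Let $M=\sup_{0<t\le1}t\sqrt{\Phi_t}$, which we assume is positive.

THEOREM 4.1. *For every exchangeable seed distribution,*

$$\frac{M^2}{340H}\ \le\ R^*\ \le\ r\Big(\int_0^1\sqrt{\Phi_t}\,dt\Big)^2\ \le\ rM^2\Big(1+\ln\frac{n\|f\|}{M}\Big)^2 .$$

PROOF. Restricting the data to $\{0,t\}^r$ gives the binary problem at rate $\pi(t)$, with the query multiplied by $t$. This proves the lower bound.

For the upper bound, let $k_t$ be the number of entries that are at least $t$. Then $\sum_jc_jv_{(j)}=\int_0^1f(k_t)\,dt$. If $u_i\le\pi(t)$, the sample tells us whether $v_i\ge t$, because any such value is sampled. So we can compute the outcome of the binary data $(\mathbf 1[v_i\ge t])_i$ at rate $\pi(t)$, and apply the estimator of Theorem 3.2 to it. We integrate these estimates over $t$. By Minkowski's inequality, the root mean squared error is at most $\int_0^1\sqrt{r\Phi_t}\,dt$. The last bound follows by integrating $\sqrt{\Phi_t}\le\min\{M/t,\ n\|f\|\}$. $\square$

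For weight-oblivious sampling the integral equals $M$, so there is no extra logarithm. For independent sampling with $\pi(1)\le1/2$, inequality (4) gives $M^2\ge n\|f\|^2/(2r)$, so the logarithm is at most $\frac12\ln(2nr)$.

## 5. NONNEGATIVE UNBIASED ESTIMATORS

In this section we consider a single key and independent sampling. The outcome is $(T,\mathbf v_T)$. This covers weight-oblivious sampling of nonnegative reals, and weighted sampling of binary data with known seeds.

### 5.1 Maximum and Boolean OR

Here the instances may have different rates $p_1,\dots,p_r>0$. Let $q_i=1-p_i$, $\theta_i=\max\{p_i,1/2\}$ and $I=\{i:p_i<1/2\}$. Define

$$\Lambda(T)=\prod_{i\in I\cap T}\frac1{2p_i}\prod_{i\in I\setminus T}\frac1{2q_i},\qquad K=\mathsf E\,\Lambda^2=\prod_{i\in I}\frac1{4p_iq_i}.$$

Thus $\Lambda$ is the likelihood ratio between the rates $\theta_i$ and the rates $p_i$. The *parity estimator* is

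$$\widehat{\mathrm{OR}}=\Lambda(T)\Big(1-\prod_{i\in T:\,v_i=1}\big(1-1/\theta_i\big)\Big).$$

We obtain $\widehat{\max}$ by applying it to $(\mathbf 1[v_i\ge t])_i$ and integrating over $t>0$.

When all $p_i\le1/2$, the OR estimate is $2\Lambda$ if $a$ is odd and 0 otherwise. If the exposed values are $y_1\ge y_2\ge\cdots$, then

$$\widehat{\max}=2\Lambda(T)\,(y_1-y_2+y_3-\cdots).$$

For $r=2$ and $p_1=p_2\le1/2$, this is the U estimator of [4].

THEOREM 5.1. *The estimator $\widehat{\max}$ is nonnegative and unbiased, and its second moment is at most $4K\max(\mathbf v)^2$. If $I\ne\emptyset$, every nonnegative unbiased estimator of OR has variance at least $K$ on some binary vector. Without nonnegativity, the lower bound is $K-1$.*

PROOF. Multiplication by $\Lambda$ changes the rates to $\theta_i$. At these rates, each entry with $v_i=1$ contributes to the product an independent factor with mean $(1-\theta_i)+\theta_i(1-1/\theta_i)=0$. So $\widehat{\mathrm{OR}}$ is unbiased, and hence so is $\widehat{\max}$. Since $|1-1/\theta_i|\le1$, we have $0\le\widehat{\max}\le2\Lambda\max(\mathbf v)$. This gives the upper bound.

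For the lower bound, let $1-G$ be an unbiased estimator of OR, so that $\mathsf E[G\mid\mathbf v]=\mathbf 1[\mathbf v=\mathbf 0]$. Define a product distribution $\mu$ and a signed product measure $\xi$ on $\{0,1\}^r$. For $i\notin I$, both factors are the unit mass at 0. For $i\in I$, their masses at $(0,1)$ are

$$\mu_i=\Big(\frac1{2q_i},\ \frac{1-2p_i}{2q_i}\Big),\qquad\xi_i=\big(1,\ -(1-2p_i)\big).$$

Let $O_\mu$ and $O_\xi$ be the induced measures on outcomes. The sum $\sum O_\xi^2/O_\mu$ factors over the entries. An entry $i\notin I$ contributes 1. An entry $i\in I$ is hidden, an exposed zero or an exposed one, and contributes

$$4p_i^2q_i+2p_iq_i+2p_iq_i(1-2p_i)=4p_iq_i .$$

The sum is therefore $1/K$. By the Cauchy–Schwarz inequality,

$$1=\xi(\mathbf 0)^2=\Big(\sum G\,O_\xi\Big)^2\le\mathsf E_\mu[G^2]/K .$$

So the $\mu$-average of the variance is at least $K-\mu(\mathbf 0)\ge K-1$. A nonnegative estimator has variance 0 on $\mathbf 0$. Some other vector then has variance at least $(K-\mu(\mathbf 0))/(1-\mu(\mathbf 0))\ge K$. $\square$

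**Comparison with the L estimator.** Let all rates equal $p$. When a one is sampled, the L estimate of OR in [4] is a function $G(b)$ of the number $b$ of exposed zeros. Otherwise it is 0. It is determined by the equations $(1-q^{r-z})\,\mathsf E\,G(\mathrm{Bin}(z,p))=1$ for $0\le z<r$. By the binomial theorem, their solution is

$$G(b)=\sum_{j\ge0}q^{j(r-b)}\Big(\frac{1-q^{j+1}}p\Big)^b .$$

The number $p^rG(r-1)$ is an upper Riemann sum for $\int_0^1t^{r-1}dt$, so it is at least $1/r$. The second moment on $(1,0,\dots,0)$ is thus at least $p^{-r}/r^2$. For $p\le1/2$, the parity estimator reduces the worst-case second moment by a factor of at least $(4q)^r/(4r^2)$.

### 5.2 Quantiles

Fix a common rate $p\in(0,1)$. Let $V(r,\ell)$ be the smallest $V$ for which some nonnegative unbiased estimator of $v_{(\ell)}$ has second moment at most $Vv_{(\ell)}^2$ on all data. By integration over thresholds and Minkowski's inequality, $V(r,\ell)$ is the same for binary and for real data. So we work with $f(k)=\mathbf 1[k\ge\ell]$. Define

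$$D(x)=x\ln\frac xp+(1-x)\ln\frac{1-x}q\quad\text{for }x>p,\qquad D(x)=0\quad\text{for }x\le p .$$

THEOREM 5.2. *As $r\to\infty$, uniformly over $1\le\ell\le r$,*

$$\frac1r\ln V(r,\ell)=\max\Big\{D\Big(\frac{\ell}{\ell+1}\Big),\ 2D\Big(\frac12\Big)\Big\}+o(1).$$

The second term comes from unbiasedness alone, and the first from nonnegativity. We write $\sigma=\ell/(\ell+1)$ and prove the theorem through two lemmas.

LEMMA 5.1. *$V(r,\ell)\ge e^{rD(\sigma)}$ and $V(r,\ell)\ge e^{2(r-\ell+1)D(1/2)}$.*

PROOF. The second bound is trivial for $p\ge1/2$. For $p<1/2$, fix $\ell-1$ entries to 1 and average the estimator over their exposure. The result estimates the OR of the other entries. Theorem 5.1 applies, and $e^{2D(1/2)}=1/(4pq)$.

For the first bound, average over permutations to obtain an estimator $g(s,a)$. It vanishes when $a<\ell$, since these outcomes occur on data with $f=0$. If $\ell=r$, the second moment is at least $p^{-r}\ge e^{rD(\sigma)}$. Otherwise let $m=r-\ell$, and let $B$ be the probability mass function of $\mathrm{Bin}(m,p)$. By unbiasedness at $k=\ell$,

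$$w(b)=p^\ell B(b)\,g(\ell+b,\ell)$$

is a probability distribution on $\{0,\dots,m\}$. At $k=\ell+1$, the outcomes with $a=\ell$ contribute

$$(\ell+1)p^\ell q\sum_b\Pr[\mathrm{Bin}(m-1,p)=b]\;g(\ell+b,\ell)=(\ell+1)\sum_bw(b)\frac{m-b}m$$

to the expectation. By nonnegativity this is at most 1, so $w$ has mean at least $\sigma m$.

By Jensen's inequality, the relative entropy of $w$ with respect to $B$ is at least $t\sigma m-m\ln(q+pe^t)$ for every $t\ge0$. It is therefore at least $mD(\sigma)$. By Jensen's inequality again, the second moment at $k=\ell$ is

$$p^{-\ell}\sum_b\frac{w(b)^2}{B(b)}\ \ge\ p^{-\ell}e^{mD(\sigma)}\ \ge\ e^{rD(\sigma)} .\qquad\square$$

The upper bound starts from estimators that ignore the seeds. Write $f(k)=\sum_jc_j\binom kj$ and set $g_\theta(a)=\sum_jc_j\theta^{-j}\binom aj$. This is the unique function with $\mathsf E\,g_\theta(\mathrm{Bin}(k,\theta))=f(k)$ for all $k$. With $\rho=(1-\theta)/\theta$,

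$$g_\theta(a)=\theta^{-\ell}\sum_{j=0}^{a-\ell}\binom{\ell-1+j}{j}(-\rho)^j .\tag{9}$$

To check this, note that the right side has generating function $\Gamma(w)=\theta^{-\ell}w^\ell(1-w)^{-1}(1+\rho w)^{-\ell}$. Its binomial averages have generating function

$$\frac1{1-(1-\theta)z}\,\Gamma\Big(\frac{\theta z}{1-(1-\theta)z}\Big)=\frac{z^\ell}{1-z},$$

as required. From (9) we obtain

$$|g_\theta(a)|\le2^\ell\binom a\ell\quad(\theta\ge\tfrac12),\qquad 1-\ell\rho\le\theta^\ell g_\theta(a)\le1\quad(\theta\ge\sigma,\ a\ge\ell).\tag{10}$$

The second statement holds because $\ell\rho\le1$, so the terms of (9) alternate and do not increase in magnitude.

Reweighting $g_\sigma$, as in Section 5.1, gives a nonnegative estimator, but it puts too much weight on large exposed sets. We instead use a rate just above $\sigma$ for small exposed sets and a lower rate for large ones. We then correct the resulting bias and restore nonnegativity.

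LEMMA 5.2. *For fixed $\ell$, $\ \limsup_{r\to\infty}\frac1r\ln V(r,\ell)\le\max\{D(\sigma),2D(1/2)\}$.*

PROOF. If $p\ge\sigma$, then $g_p$ is nonnegative and bounded by (10). So assume $p<\sigma$. Let $\alpha=\max\{p,1/2\}$, fix $\sigma<\beta<x<1$, and let $m=\lfloor xr\rfloor$. We take $r$ large, and in particular $m\ge\beta r$. Let $B_\theta$ be the probability mass function of $\mathrm{Bin}(r,\theta)$.

*Joining two rates.* By (3), the function $L_s^\theta=B_\theta(s)\,P_sg_\theta$ satisfies

$$L_s^\theta(k)=\sum_jc_j\binom kj\Pr[\mathrm{Bin}(r-j,\theta)=s-j].$$

In particular, $\sum_sL_s^\theta=f$. For all integers $t$,

$$\frac{d}{d\theta}\Pr[\mathrm{Bin}(N,\theta)>t]=\frac{N-t}{1-\theta}\Pr[\mathrm{Bin}(N,\theta)=t].$$

With $N=r-j$ and $t=m-j$, the factor $N-t$ does not depend on $j$. So $\sum_{s>m}L_s^\theta$ has derivative $\frac{r-m}{1-\theta}L_m^\theta$, and

$$f=\sum_{s\le m}L_s^\beta+\int_\alpha^\beta\frac{r-m}{1-\theta}\,L_m^\theta\,d\theta+\sum_{s>m}L_s^\alpha .\tag{11}$$

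The last two terms equal $\sum_sP_sy_s$, where $y_s=0$ for $s<m$, and

$$y_m=\int_\alpha^\beta\frac{r-m}{1-\theta}B_\theta(m)\,g_\theta\,d\theta,\qquad y_s=B_\alpha(s)\,g_\alpha\quad(s>m).$$

The function $B_\theta(m)$ increases in $\theta$ on $[\alpha,\beta]$. So (10) gives $|y_s(a)|\le\varepsilon_s\binom a\ell$, where $\varepsilon_s=0$ for $s<m$, and

$$\varepsilon_m=\frac{2^\ell rB_\beta(m)}{1-\beta},\qquad\varepsilon_s=2^\ell B_\alpha(s)\quad(s>m).$$

By the Chernoff bound, $\sum_s\varepsilon_s=e^{-\Omega(r)}$.

*Restoring nonnegativity.* Define

$$\kappa=\frac{\sum_s\varepsilon_s\,s^{\underline\ell}}{\sum_{s\le m}B_\beta(s)\,s^{\underline\ell}}=e^{-\Omega(r)},$$

$$w_s(a)=\mathbf 1[s\le m]\,B_\beta(s)\Big(g_\beta(a)-\kappa\binom a\ell\Big)+\Big(y_s(a)+\varepsilon_s\binom a\ell\Big).$$

By (3) and the choice of $\kappa$, the terms involving $\binom a\ell$ cancel in $\sum_sP_sw_s$. So this sum equals $f$, by (11), and $w_s(a)/B_p(s)$ is an unbiased estimator.

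All terms of $w_s(a)$ vanish when $a<\ell$. When $a\ge\ell$, the second parenthesis is nonnegative by the choice of $\varepsilon_s$. The first is positive for large $r$, because $g_\beta(a)$ is at least a positive constant by (10), while $\kappa r^\ell\to0$.

*Second moment.* We have $w_s\le r^{O(1)}\big(\mathbf 1[s\le m]B_\beta(s)+B_\alpha(s)\big)$. The ratio $B_\beta(s)/B_p(s)$ increases with $s$. So the second moment is at most

$$r^{O(1)}\Big(\sum_{s\le m}\frac{B_\beta(s)^2}{B_p(s)}+\sum_s\frac{B_\alpha(s)^2}{B_p(s)}\Big)\le r^{O(1)}\Big(\frac{B_\beta(m)}{B_p(m)}+e^{2rD(1/2)}\Big).$$

The first term grows at exponential rate $x\ln\frac\beta p+(1-x)\ln\frac{1-\beta}q$. This tends to $D(\sigma)$ as $\beta$ and $x$ decrease to $\sigma$. $\square$

PROOF OF THEOREM 5.2. The two lemmas prove the claim for each fixed $\ell$. Given $\epsilon>0$, choose $\ell_0$ with $D(\ell_0/(\ell_0+1))\ge\ln(1/p)-\epsilon$. For $\ell\ge\ell_0$, Lemma 5.1 and the HT estimator place $\frac1r\ln V(r,\ell)$ in the interval $[\ln(1/p)-\epsilon,\ \ln(1/p)]$. The claimed maximum lies in the same interval. Only finitely many $\ell$ remain, so the convergence is uniform. $\square$

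### 5.3 Unknown seeds

Cohen and Kaplan showed that, for $\ell<r$ and small rates, weighted samples with unknown seeds admit no nonnegative unbiased estimator of $v_{(\ell)}$ [4, Theorem 6.1]. On binary data, the unbiasedness equations without seeds are triangular, and $g_p$ is their only solution. By (9) at $a=\ell+1$ and by (10), it is nonnegative exactly when $p\ge\ell/(\ell+1)$.

Theorem 5.2 shows that this threshold persists when the seeds are known. Below it, the seeds make nonnegative estimation possible, but the variance must grow exponentially in $r$.

The seeds also reduce the variance when negative estimates are allowed. For OR with $p<1/2$, the worst-case variance of $g_p$ is $(q/p)^r$, compared with $\Theta((4pq)^{-r})$ for the parity estimator.

## 6. APPLICATIONS TO SUM AGGREGATES

### 6.1 Distinct count

The distinct count corresponds to $f(k)=\mathbf 1[k\ge1]$. Through Theorem 4.1, the same function governs max-dominance.

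LEMMA 6.1. *For the distinct count, $f_d^2=2\gamma(r,d)/d$.*

PROOF. We have $(P_s^*f)(a)=1$ for $a\ge1$. So Lemma 2.1 gives

$$\sum_df_d^2\,\frac{\gamma(s,d)}{\gamma(r,d)}=\|P_s^*f\|_s^2=H_s\qquad(s=1,\dots,r).$$

This triangular system determines the $f_d^2$. It remains to show that $\sum_{d\ge1}2\gamma(s,d)/d=H_s$. Since $\gamma(s,d)-\gamma(s-1,d)=\gamma(s,d)\,d^2/s^2$, the left side increases by $s^{-2}\sum_d2d\,\gamma(s,d)$ in passing from $s-1$ to $s$. This sum telescopes, because

$$2d\,\gamma(s,d)=(s+d)\gamma(s,d)-(s+d+1)\gamma(s,d+1).$$

Its value is $(s+1)\gamma(s,1)=s$, so the increase is $1/s$. $\square$

For independent sampling, the error has a description in terms of random walks. Consider a walk with $r$ independent steps, each equal to $+1$ or $-1$ with probability $p/4$ apiece, and to 0 otherwise. Let $W_p(d)$ be the probability that it ends at $d$.

THEOREM 6.1. *For $r\ge2$ independent samples of rate $p\le1/2$, the minimax error of the distinct count is, up to a factor $r^{O(1)}$ with an absolute constant in the exponent,*

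$$n^2\max_{1\le d\le r}\frac{W_1(d)^2}{W_1(d)+nW_p(d)} .$$

PROOF. The number $4^{-s}\binom{2s}{s+d}$ is the probability that $s$ steps with parameter $p=1$ sum to $d$. Its average over $s\sim\mathrm{Bin}(r,p)$ is $W_p(d)$. For $s\le r$ we have $1/(2\sqrt r)\le4^{-s}\binom{2s}s\le1$. So $\mathsf E\,\gamma(s,d)$ and $\gamma(r,d)$ are within a factor $2\sqrt r$ of $W_p(d)$ and $W_1(d)$, respectively.

By (4), the fraction in (2) is within a factor $2r$ of $1/(1+n\lambda_d)$. Now apply Lemma 6.1 and Theorem 3.2, and replace the sum by its largest term. $\square$

We describe three regimes.

**Few instances.** Fix $r$ and let $n\to\infty$. As $p\to0$, (1) gives $\lambda_d=\Theta(p^d)$. So root mean squared error $o(n)$ is attainable exactly when $np^r\to\infty$. For $r=2$ this is the threshold $p\gg1/\sqrt n$ met by the estimators of [4], which we now see holds for all estimators.

Constant accuracy is much cheaper. If $p=n^{-1/x}$ with $x>0$ not an integer, then

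$$\frac{\Phi}{n^2}\ \longrightarrow\ \sum_{d>x}\frac{2\gamma(r,d)}d\ \le\ 2He^{-x^2/(2r)} .$$

The inequality uses $\gamma(r,d)=\prod_{j\le d}\big(1-\frac{2j-1}{r+j}\big)$. Thus error $\epsilon n$ is attainable with samples of expected size at most $n^{1-1/x}$, where $x=O(\sqrt{r\log(r/\epsilon)})$.

**Logarithmically many instances.** Fix $p<1/2$. The method of types gives $W_p(d)=r^{O(1)}e^{-rJ_p(d/r)}$, and likewise for $W_1$, where

$$J_p(\delta)=\sup_t\big[t\delta-\ln(1+p\sinh^2(t/2))\big].$$

Hence, if $r\to\infty$ and $(\ln n)/r\to c$,

$$\frac1r\ln\frac{n^2}{R^*}\ \longrightarrow\ \min_{0\le\delta\le1}\max\big\{J_1(\delta),\ c+2J_1(\delta)-J_p(\delta)\big\}.$$

**Many instances.** Keep $p<1/2$ fixed, and suppose $\ln n=o(r)$ and $\ln r=o(\ln n)$. Since $J_1$ is increasing, only $d=O(\sqrt{r\ln n})$ matters in Theorem 6.1. There we use $J_p(\delta)=\delta^2/p+O(\delta^4)$. With $u=d^2/r$, we minimize $\max\{u,\ \ln n+2u-u/p\}$. The optimum is at $u=(p/q)\ln n$, so $R^*/n^2=n^{-p/q+o(1)}$. This recovers the exponent found in [13] for population recovery in very high dimension.

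### 6.2 Median

The coefficient $f_r$ and the finite difference $\Delta^rf(0)$ are linear functionals of $f$ that vanish on polynomials of degree below $r$. They are therefore proportional. For $f(k)=\mathbf 1[k\ge\ell]$ we have $|\Delta^rf(0)|=\binom{r-1}{\ell-1}$. Comparing with the case $\ell=1$ in Lemma 6.1,

$$f_r^2=\frac2r\binom{r-1}{\ell-1}^2\Big/\binom{2r}r .$$

For $\ell=\lceil r/2\rceil$ this is $\Omega(r^{-3/2})$. Under independent sampling, the last term of (2) alone gives

$$R^*=\Omega\Big(\frac{\min\{n^2,\ n(p^{-r}-1)\}}{r^{3/2}H}\Big).$$

The two terms of the minimum are the errors of the zero estimator and the HT estimator. So for the median, partial information improves the worst case by at most a polynomial factor in $r$, even when bias is allowed. For the maximum, the improvement is exponential.

## Related work

The sampling model, the role of known seeds, and the L and U estimators are due to Cohen and Kaplan [4]. The theory of coordinated samples [5, 3] gives guarantees for each data vector, and relies on the outcomes of a vector forming a chain. Minimax unbiased estimation of a total over a single instance is studied by Aronow and Lopatto [1].

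With binary data and independent seeds, an outcome is a vector with randomly erased entries. This is the observation model of lossy population recovery, introduced by Dvir, Rao, Wigderson and Yehudayoff [8] and solved in polynomial time by Moitra and Saks [12]. Polyanskiy, Suresh and Wu [13] found the optimal exponent. For $p<1/2$, their lower bound is stated for dimension at least of the order of the number of observations, where the exposed zeros can be ignored. De, O'Donnell and Servedio [6] determined the exponent up to a constant factor, also in smaller dimensions. These results concern the probability of one string. Ours cover all symmetric queries and give the dependence on the dimension.

That the seedless OR estimator is bounded for $p\ge1/2$ was noticed in [8], and representing OR by random parities goes back to Razborov [15]. The additions in Section 5.1 are the reweighting by seeds and its optimality.

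Polyanskiy and Wu [14] showed, in considerable generality, that estimators summing over observations are nearly minimax, and characterized their risk by a convex program. The $\chi^2$ comparison of two priors in Theorem 3.2 follows their approach. Our addition is an explicit solution that holds for all $f$ and all exchangeable schemes.

The measure $\nu$ is the one underlying the Indian buffet process [9]. The $Q_d$ are a limiting case of Hahn polynomials, and the proof of Lemma 2.1 is the classical argument for beta-binomial chains; see Diaconis, Khare and Saloff-Coste [7]. Discrete orthogonal polynomials were used by Wu and Yang [17] for distinct elements without seeds, by Williamson [16] for indistinguishability of symmetric distributions, and by Lee and Kennedy [11] for binomial mixing densities. The rates in [11] also involve an effective sample size for each degree.

## Conclusion

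Up to a factor $O(r\log r)$, the worst-case accuracy of every symmetric sum aggregate over binary data is determined by $r$ eigenvalues of the sampling scheme. For nonnegative unbiased estimation from independent samples, we found the optimal variance for the maximum to within a constant factor, and the optimal exponent for every quantile.

The spectral formula assumes Poisson sampling with the same inclusion rule in all instances. Extending it to unequal rates and to bottom-$k$ samples remains open, as does a counterpart for nonnegative unbiased estimators of general queries.
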